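# Convergence of Mean Field Multi-Agent Reinforcement Learning: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean field $Q$-learning (MF-$Q$) is widely cited as converging to the Nash $Q$-value whenever every stage game has a global optimum or a saddle point. In this paper, we show that this theorem of Yang et al. (2018) is false as printed. It fails for three identical agents in one state, although every stage game has a unique equilibrium and that equilibrium is globally optimal. We then give a short proof of a corrected theorem. Under the original hypotheses, MF-$Q$ converges to the Nash $Q$-value exactly when a running average of the gap between the mean field value and the Nash value vanishes. We prove that it vanishes if the mean actions equilibrate and all equilibria of the limiting stage games are of the assumed type. Neither condition can be deleted. The proof uses no stochastic approximation theorem and no contraction property of the Boltzmann policy.

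## 1. Introduction

Multi-agent reinforcement learning (MARL) becomes expensive as the population grows, because an agent's $Q$-function takes every other agent's action as an argument. Yang et al. (2018) replace these arguments by the mean action of the agent's neighbors. Their Theorem 1 states that the resulting algorithm, MF-$Q$, converges to the Nash $Q$-value.

Their proof combines the contraction property behind Nash $Q$-learning (Hu & Wellman, 2003), a stochastic approximation theorem (Jaakkola et al., 1994; Szepesvári & Littman, 1999), and a contraction property of the Boltzmann policy. The last is used to assert that the mean field value approaches the Nash value. However, its proof needs the temperature to exceed half a Lipschitz constant of $Q$, whereas the theorem sends the temperature to zero.

In this paper, we show that this gap cannot be closed: **the printed theorem is false, so it cannot be proved at full strength** (Section 5.1). We prove instead a criterion that identifies, up to a null set, all runs on which its conclusion holds. We then derive convergence from two additional conditions. One formalizes the equilibration of mean actions that Yang et al. claim for their algorithm. The other extends their assumption on "the" equilibrium of a stage game to every equilibrium of a limiting stage game. The only outside results in the convergence proof are Banach's fixed point theorem and the almost sure convergence of $L^2$-bounded martingales.

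## 2. Preliminary

### 2.1. Stochastic Game

There are $N$ agents, finitely many states, and $D$ actions per agent. A joint action $a$ in state $s$ pays $r^j(s,a)$ to agent $j$, and the next state has law $p(\cdot\mid s,a)$. The discount factor is $\gamma\in[0,1)$.

For a stationary joint policy $\pi$, let $v^j_\pi(s)$ be the expected discounted reward of agent $j$, and let
$$Q^j_\pi(s,a)=r^j(s,a)+\gamma\,\mathbb E_{s'\sim p}[v^j_\pi(s')].$$
If no agent can raise its value in any state by deviating alone, then $\pi$ is a *Nash equilibrium* and $Q_\pi$ is a *Nash $Q$-value*.

Throughout, $\|\cdot\|$ is the maximum norm over all indices, including the agent. A mixed action in an argument of $Q$ denotes an expectation.

### 2.2. Nash $Q$-learning

A table $Q=[Q^1,\dots,Q^N]$ defines in each state a *stage game* $Q(s)$ with payoffs $Q^j(s,\cdot)$. An equilibrium $\pi$ of this game is

- a *global optimum* if $Q^j(s,\pi)\ge Q^j(s,a)$ for all $j$ and $a$;
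- a *saddle point* if $Q^j(s,\pi)\le Q^j(s,\pi^j,a^{-j})$ for all $j$ and $a^{-j}$.

Assign one of these two *types* to each state. Following Littman (2001), put
$$
(VQ)^j(s)=\begin{cases}\max_a Q^j(s,a)&\text{for the optimum type},\\[2pt] \max_{\sigma^j}\min_{a^{-j}}Q^j(s,\sigma^j,a^{-j})&\text{for the saddle type},\end{cases}
$$
where $\sigma^j$ ranges over mixed actions. Lemma 1 below shows that $VQ$ is the Nash value used by Nash $Q$-learning, and that the equation
$$
Q_*(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim p}[v_*(s')],\qquad v_*=VQ_*, \tag{1}
$$
has a unique solution. Any Nash $Q$-value whose stage equilibria have the assigned types solves (1). Thus $Q_*$ is the limit intended by Hu and Wellman and by Yang et al.

## 3. Mean Field MARL

### 3.1. Mean Field Approximation

Let $\bar a^j$ be the average of the one-hot actions of the neighbors of $j$. Agent $j$ stores a table $Q^j_t(s,a^j,\bar a^j)$, which we also regard as a function of $x=(s,a)$.

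As in the proof of Yang et al., we take the approximation to be exact for the target: $Q^j_*$ depends on $a$ only through $(a^j,\bar a^j)$. Otherwise no sequence of such tables could converge to it.

Starting from a fixed $Q_0$, MF-$Q$ updates
$$
Q^j_{t+1}(x)=(1-\alpha^j_t(x))\,Q^j_t(x)+\alpha^j_t(x)\,\big[r^j(x_t)+\gamma v^j_t\big]. \tag{2}
$$
Here $x_t=(s_t,a_t)$, and $\alpha^j_t(x)=0$ unless $x$ and $x_t$ index the same entry of the table of $j$. The *mean field value* is
$$
v^j_t=Q^j_t(s_{t+1},\pi_t),\qquad \pi^j_t(a^j)\propto\exp\big(\beta_t\,q^j_t(a^j)\big), \tag{3}
$$
where $\pi_t$ is the product of the Boltzmann policies $\pi^j_t$, and the scores $q^j_t$ come from an inner loop.

### 3.2. Implementation

A *round* of the inner loop in state $s$ turns a joint action $b$ into a new one. Each agent $j$ independently draws $a^j$ with probability proportional to $\exp(\beta_tQ^j_t(s,a^j,\bar b^j))$. The action $a_t$ is chosen by a fixed positive number of rounds. For the scores in (3), we consider two implementations.

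- **Sampled loop.** Run a fixed number $m\ge0$ of rounds in state $s_{t+1}$, starting from $a_t$ and ending at $b$. Set $q^j_t=Q^j_t(s_{t+1},\cdot,\bar b^j)$. Algorithm 1 of Yang et al. reuses the stored mean action, which is the case $m=0$.
- **Solved loop.** Take a fixed point, so that $q^j_t=Q^j_t(s_{t+1},\cdot,\pi^{-j}_t)$. This is a logit equilibrium (McKelvey & Palfrey, 1995).

The *residual* of the loop is
$$
\delta_t=\max_{j,a^j}\big|q^j_t(a^j)-Q^j_t(s_{t+1},a^j,\pi^{-j}_t)\big|.
$$

Let $\mathcal F_t$ be the history up to the choice of $a_t$ and $\alpha_t$. Given $\mathcal F_t$, the state $s_{t+1}$ has law $p(\cdot\mid x_t)$. The quantities $\pi_t$, $v_t$ and $\delta_t$ are $\mathcal F_{t+1}$-measurable.

### 3.3. Proof of Convergence

We begin with the hypotheses of Yang et al. All hypotheses are required to hold with probability one (w.p.1).

**Assumption 1.** The rewards satisfy $\|r\|\le K$. For all $j$ and $x$, the rates $\alpha^j_t(x)$ lie in $[0,1]$, with $\sum_t\alpha^j_t(x)=\infty$ and $\sum_t\alpha^j_t(x)^2<\infty$. In particular, every entry is visited infinitely often.

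**Assumption 2.** The Boltzmann policies are greedy in the limit: $\beta_t\to\infty$.

**Assumption 3.** Every stage game $Q_t(s)$ has an equilibrium of the type assigned to $s$.

The type may depend on the state but not on time. The result of Hu and Wellman invoked by Yang et al. requires a single type throughout, and Section 5.2 shows that switching types can destroy convergence.

Since $v^j_t$ is an average of entries of $Q^j_t$, induction on (2) gives
$$
\|Q_t\|\le B:=\max\{\|Q_0\|,\ K/(1-\gamma)\}. \tag{4}
$$

Our two additional conditions are as follows.

**(E)** The inner loop equilibrates: $\mathbb E[\delta_t\mid\mathcal F_t]\to0$.

**(U)** For each limit point $Q$ of $(Q_t)$ and each $s$, every equilibrium of $Q(s)$ has the type assigned to $s$.

Condition (E) is automatic for the solved loop. For the sampled loop, it holds if the probability, given $\mathcal F_t$, that one further round would change a mean action tends to zero. Indeed, $\mathbb E[\delta_t\mid\mathcal F_t]$ is at most $2B$ times that probability.

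We need two lemmas.

**Lemma 1.** *An equilibrium of $Q(s)$ of the assigned type has payoff vector $VQ(s)$. Moreover, $\|VQ-VQ'\|\le\|Q-Q'\|$ for all $Q,Q'$, and (1) has a unique solution.*

*Proof.* For a global optimum, the first claim is the definition. At a saddle point $\pi$, the strategy $\pi^j$ guarantees at least $Q^j(s,\pi)$, and no strategy earns more against $\pi^{-j}$. So $Q^j(s,\pi)$ is the maximin value. Maxima, minima and averages are nonexpansive, hence so is $V$. The right side of (1) is therefore a $\gamma$-contraction in $Q_*$, and Banach's theorem applies. ∎

**Lemma 2.** *Let $\alpha_t\in[0,1]$ be $\mathcal F_t$-measurable, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$ w.p.1. Let $\xi_t$ be uniformly bounded and $\mathcal F_{t+1}$-measurable, with $\mathbb E[\xi_t\mid\mathcal F_t]=0$. If real random sequences $y_t,b_t$ satisfy*
$$y_{t+1}\le(1-\alpha_t)y_t+\alpha_t(b_t+\xi_t),$$
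*then $\limsup y_t\le\limsup b_t$ w.p.1.*

*Proof.* For each integer $n$, the partial sums of $\sum_t\alpha_t\xi_t\mathbf 1\{\sum_{u\le t}\alpha_u^2\le n\}$ form an $L^2$-bounded martingale, so they converge w.p.1. On almost every path, all the indicators equal one for some $n$. Hence the tails $R_t=\sum_{u\ge t}\alpha_u\xi_u$ exist and tend to zero.

The shifted sequence $z_t=y_t+R_t$ satisfies
$$z_{t+1}\le(1-\alpha_t)z_t+\alpha_t(b_t+R_t).$$
For any $c>\limsup b_t$, we thus have $z_{t+1}-c\le(1-\alpha_t)(z_t-c)$ from some time $T$ on. Since $\prod_{t\ge T}(1-\alpha_t)=0$, it follows that $\limsup y_t=\limsup z_t\le c$. ∎

Let $C_t=\gamma[v_t-VQ_t(s_{t+1})]$ be the discounted gap between the mean field value and the Nash value. Define its running average by $W_0=0$ and
$$
W^j_{t+1}(x)=(1-\alpha^j_t(x))\,W^j_t(x)+\alpha^j_t(x)\,C^j_t. \tag{5}
$$
The next proposition replaces the faulty step of the original proof.

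**Proposition 1.** *Under Assumptions 1 and 2 and conditions (E) and (U), $W_t\to0$ w.p.1.*

*Proof.* A Boltzmann distribution $\sigma\propto e^{\beta q}$ with entropy $H(\sigma)$ satisfies
$$\mathbb E_\sigma[q]=\beta^{-1}\Big(\log\sum_ie^{\beta q(i)}-H(\sigma)\Big)\ge\max q-\beta^{-1}\log D.$$
So no agent gains more than $2\delta_t+\beta_t^{-1}\log D$ by deviating from $\pi_t$ in the game $Q_t(s_{t+1})$.

We claim that, on almost every path, for each $\varepsilon>0$ there is an integer $n$ with
$$\|C_t\|\le\varepsilon+n\delta_t\quad\text{for all }t\ge n. \tag{6}$$
Otherwise, choose a violating time $t_n\ge n$ for every $n$. Since $\|C_t\|\le2B$, we have $\delta_{t_n}\to0$. Pass to a subsequence along which $s_{t_n+1}=s$, $Q_{t_n}\to Q$ and $\pi_{t_n}\to\pi$. The gains from deviating vanish, so $\pi$ is an equilibrium of $Q(s)$. By (U) and Lemma 1, $C_{t_n}\to\gamma[Q(s,\pi)-VQ(s)]=0$. This contradicts $\|C_{t_n}\|>\varepsilon$.

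Now apply Lemma 2 to $\pm W^j_t(x)$, simultaneously for all integers $n$, with
$$\xi_t=n(\delta_t-\mathbb E[\delta_t\mid\mathcal F_t]),\qquad b_t=\|C_t\|-\xi_t.$$
For the $n$ in (6), condition (E) gives $\limsup b_t\le\varepsilon$. Hence $\limsup\|W_t\|\le\varepsilon$ for every $\varepsilon>0$. ∎

**Theorem 1.** *Under Assumptions 1 and 3, w.p.1,*
$$Q_t\to Q_*\quad\text{if and only if}\quad W_t\to0,$$
*and in that case $Q_*$ is a Nash $Q$-value. In particular, under Assumptions 1–3, (E) and (U), MF-$Q$ converges to the Nash $Q$-value $Q_*$ w.p.1.*

*Proof.* Let $L=\limsup\|Q_t-Q_*\|$, which is finite by (4), and let $\Delta_t=Q_t-Q_*-W_t$. Fix $j$ and $x$, and write $\alpha_t=\alpha^j_t(x)$. The noise
$$\xi_t=r^j(x_t)+\gamma v^j_*(s_{t+1})-Q^j_*(x_t)$$
is bounded, and it has conditional mean zero by (1). Whenever $\alpha_t\neq0$, we have $Q^j_*(x)=Q^j_*(x_t)$. So (2) and (5) give
$$
\Delta^j_{t+1}(x)=(1-\alpha_t)\Delta^j_t(x)+\alpha_t\big[\gamma(VQ_t-VQ_*)^j(s_{t+1})+\xi_t\big].
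$$
By Lemma 1, the first term in the bracket has absolute value at most $b_t=\gamma\|Q_t-Q_*\|$. Lemma 2, applied to the finitely many sequences $\pm\Delta^j_t(x)$, yields $\limsup\|\Delta_t\|\le\gamma L$. By the triangle inequality,
$$
(1-\gamma)L\le\limsup\|W_t\|\le(1+\gamma)L. \tag{7}
$$
This proves the equivalence.

Suppose that $Q_t\to Q_*$. For each $s$, let $\pi_*(s)$ be a limit point of the equilibria in Assumption 3. It is an equilibrium of $Q_*(s)$, with payoff $v_*(s)$ by Lemma 1. By (1), for every mixed action $\sigma^j$,
$$v^j_*(s)\ge\mathbb E_{a\sim(\sigma^j,\pi_*^{-j}(s)),\ s'\sim p}\big[r^j(s,a)+\gamma v^j_*(s')\big],$$
with equality for $\sigma^j=\pi^j_*(s)$. Iterating shows that $\pi^j_*$ earns $v^j_*$ against $\pi^{-j}_*$, and that no policy earns more. So $\pi_*$ is a Nash equilibrium and $Q_*=Q_{\pi_*}$.

The last assertion follows from Proposition 1. ∎

The equivalence uses only that $v^j_t$ is an average of entries of $Q^j_t$. It therefore holds for every implementation of the inner loop.

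The theorem also covers the case where the Lipschitz constant of $Q_t$ in the mean action vanishes along with the temperature, as a contraction argument would require. Then $\delta_t\to0$ uniformly over the outcome of the loop, which gives (E). In each limit game, an agent's payoff depends only on its own action. Every equilibrium is then of both types, which gives (U).

## 4. Related Work

The ingredients of our proof are classical. The maximum and maximin formulas in Lemma 1 are those of friend-or-foe $Q$-learning (Littman, 2001). Evaluating the noise at the fixed point follows Szepesvári & Littman (1999). Absorbing a noise tail into the iterate is the perturbed state device described by Kushner & Yin (2003).

For a single agent, Tsitsiklis (1994) argues by induction over shrinking bounds. Regehr & Ayoub (2021) give an elementary proof through Watkins's action-replay process. Belomestny et al. (2026) work with martingale tails, as we do. In our argument, the single inequality (7) takes the place of an induction or an auxiliary decision process, and it also gives the converse.

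Proposition 1 rests on the observation of McKelvey & Palfrey (1995) that logit equilibria accumulate at Nash equilibria as the temperature vanishes. A condition close to (U) appears in the finite-horizon analysis of Nash $Q$-learning by Adalat et al. (2026). Bowling (2000) found the flaw in the original contraction lemma for Nash $Q$-learning, and Section 5.2 is in the same spirit.

For mean field games, Cui & Koeppl (2021) show that Boltzmann iteration contracts at high temperature, while accuracy calls for low temperature, where they observe cycles. Section 5.1 uses a cycle of period two, a familiar feature of parallel dynamics with symmetric interactions (Goles & Olivos, 1980).

The unproved step of Yang et al. is reused by Subramanian et al. (2020), and their theorem is still quoted as established (Banerjee & K. C., 2026). We know of no earlier counterexample to it.

## 5. Counterexamples

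We give two games. The first refutes the printed theorem and shows that (E) cannot be deleted. The second shows that (U) cannot be deleted.

**Model Settings.** Both games have one state, of the optimum type, and $\gamma=1/10$. There are at most three agents, each with at most three actions. All agents are neighbors, and
$$r^j(a)=\frac1{N-1}\sum_{k\ne j}u(a^j,a^k),\qquad |u|\le2.$$
So the agents are homogeneous and the mean field approximation is exact. We take $Q_0=r+2/9$ and $\beta_t=\frac1{15}\log(t+2)$, with learning rate $1/n$ at the $n$-th visit to an entry.

By (4), $\|Q_t\|\le20/9$. Hence $|\gamma v^j_t|\le2/9$, and induction on (2) gives
$$\|Q_t-r\|\le2/9\quad\text{for all }t. \tag{8}$$

Each action has Boltzmann probability at least $e^{-5\beta_t}/3$. Given the past, each joint action therefore has probability at least $1/(27(t+2))$. By Lévy's conditional Borel–Cantelli lemma, adapted events whose conditional probabilities have infinite sum occur infinitely often w.p.1. So every entry is visited infinitely often, and Assumptions 1 and 2 hold.

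### 5.1. Three Agents on a Triangle

**Environment.** Three agents use the sampled loop, with any fixed $m\ge0$. The actions are $0,+,-$, and $u$ is given by

| own action \ neighbor's action | $0$ | $+$ | $-$ |
|:-:|:-:|:-:|:-:|
| $0$ | $2$ | $0$ | $0$ |
| $+$ | $0$ | $-2$ | $1$ |
| $-$ | $0$ | $1$ | $-2$ |

**Results.** The algorithm starts at the Nash $Q$-value and moves away from it.

**Theorem 2.** *In this game, every stage game and every limit of stage games has exactly one equilibrium, which is a global optimum. So Assumptions 1–3 and (U) hold. The only Nash $Q$-value is $Q_*=Q_0$. Nevertheless, for $x=(+,+,+)$,*
$$\limsup_tQ^1_t(x)\le Q^1_*(x)-\tfrac1{10}\quad\text{w.p.1}.$$

*Proof.* Let $G$ be any game with $\|G-r\|\le2/9$. In $r$, the joint action $(0,0,0)$ pays each agent $2$, and any other pays each agent at most $1$. So $(0,0,0)$ is a global optimum of $G$.

Suppose that, in an equilibrium of $G$, some agent plays a sign $\sigma\in\{+,-\}$ with positive probability. Let $\rho$ be the average probability with which its two neighbors play $-\sigma$. The advantage of $\sigma$ over $0$ is $3\rho-2$ in $r$, hence at most $3\rho-2+4/9$ in $G$. Thus $\rho\ge14/27>1/2$, and both neighbors play $-\sigma$ with positive probability.

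Going once around the triangle shows that the first agent also plays $-\sigma$ with positive probability. Its neighbors then give each of the two signs average probability above $1/2$, which is impossible. So $(0,0,0)$ is the only equilibrium of $G$, and (8) gives the first assertion.

A stationary policy $\pi$ has value $r(\pi)/(1-\gamma)$. So a stationary Nash equilibrium must be an equilibrium of $r$. The only Nash $Q$-value is therefore $r+2\gamma/(1-\gamma)=r+2/9$, and it solves (1).

The entry $Q^1(x)$ is updated only when $a_t=x$. By (8), the best reply to two equal signs is the opposite sign, with margin at least $5/9$. A round started on the cycle
$$(+,+,+)\to(-,-,-)\to(+,+,+)$$
therefore follows it, except with probability at most $6e^{-5\beta_t/9}$. Consequently, on the event $a_t=x$,
$$\mathbb E[\pi^1_t(0)\mid\mathcal F_t]\le\eta_t:=(6m+1)e^{-5\beta_t/9}\to0.$$

Entries of $Q^1_t$ with $a^1\ne0$ are at most $11/9$, and all entries are at most $20/9$. Hence
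$$v^1_t\le11/9+\pi^1_t(0). \tag{9}$$
Apply Lemma 2 to $y_t=Q^1_t(x)$, with $\xi_t=\gamma(v^1_t-\mathbb E[v^1_t\mid\mathcal F_t])$ and $b_t=-2+\gamma(11/9+\eta_t)$. It gives $\limsup Q^1_t(x)\le-2+11/90$, whereas $Q^1_*(x)=-2+20/90$. ∎

The failure does not depend on the finer points of our conventions.

- Bound (9) holds whichever law of the neighbors' mean action is used in the value, including a point mass at the sampled one.
- Against every mean action, the greedy action has margin at least $1/2-4/9>0$. Its probability tends to one, so the policies are greedy in the limit in that sense too.
- Restarting the loop from a uniformly random joint action does not help. It then starts on the cycle with probability $2/27$, and the same proof gives a deficit of $1/135$.

### 5.2. Stag Hunt

**Environment.** Two agents use the solved loop, so (E) holds. The actions are $0$ and $1$, with
$$u(1,1)=2,\qquad u(0,1)=1,\qquad u(0,0)=0,\qquad u(1,0)=-1.$$
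By (8), in every stage game $(1,1)$ is a global optimum and $(0,0)$ is a saddle point with lower payoffs. So Assumption 3 holds and (U) fails.

**Results.** Fix $i\in\{0,1\}$. If one agent plays $i$ with probability at least $0.9$, the other prefers $i$ by at least $0.8-4/9>1/3$. For large $t$, the continuous Boltzmann response therefore maps into itself the compact convex set of profiles in which both agents play $i$ with probability at least $0.9$. By Brouwer's theorem it has a fixed point there. At this fixed point, both play $i$ with probability at least $1-e^{-\beta_t/3}$.

For large $t$, the choice $i=1$ gives $\gamma v^1_t>0.17$, and the choice $i=0$ gives $\gamma v^1_t<0.03$. Fix an entry $x$. By (2), $Q^1_t(x)-r^1(x)$ is a running average of $\gamma v^1_t$. Choose $i=1$ until this average exceeds $0.15$, then $i=0$ until it falls below $0.05$, and repeat. Every phase ends because $\sum_t\alpha^1_t(x)=\infty$. Hence, w.p.1, $Q_t$ does not converge.

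The same switching rule works with the exact equilibria $(1,1)$ and $(0,0)$ in place of $\pi_t$. So even Nash $Q$-learning can fail to converge if the type in Assumption 3 changes with time.

## 6. Conclusions

In this paper, we showed that the printed convergence theorem for MF-$Q$ is false, even for homogeneous agents whose stage games have a unique, globally optimal equilibrium. Under the original hypotheses, convergence is equivalent to the vanishing of the averaged gap between the mean field value and the Nash value. Conditions (E) and (U) make this gap vanish, and neither can be deleted. The proof consists of one nonexpansive map, one scalar averaging lemma and one compactness argument.

## References

Adalat, O., Hamel-De le Court, E., and Belardinelli, F. Learning rational strategies for temporal objectives in multi-agent systems. arXiv:2610.22287, 2026.

Banerjee, B. and K. C., M. Value anchored reinforcement learning in many-agent systems. arXiv:2612.37546, 2026.

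Belomestny, D., Gasnikov, A., Gladin, E., Naumov, A., Rubtsov, A., Sapronov, Y., Tiapkin, D., and Yudin, N. Mathematical methods of reinforcement learning. arXiv:2607.06935, 2026.

Bowling, M. Convergence problems of general-sum multiagent reinforcement learning. *ICML*, pp. 89–94, 2000.

Cui, K. and Koeppl, H. Approximately solving mean field games via entropy-regularized deep reinforcement learning. *AISTATS*, 2021.

Goles, E. and Olivos, J. Periodic behaviour of generalized threshold functions. *Discrete Mathematics*, 30:187–189, 1980.

Hu, J. and Wellman, M. P. Nash Q-learning for general-sum stochastic games. *JMLR*, 4:1039–1069, 2003.

Jaakkola, T., Jordan, M. I., and Singh, S. P. On the convergence of stochastic iterative dynamic programming algorithms. *Neural Computation*, 6:1185–1201, 1994.

Kushner, H. J. and Yin, G. G. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2nd edition, 2003.

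Littman, M. L. Friend-or-foe Q-learning in general-sum games. *ICML*, pp. 322–328, 2001.

McKelvey, R. D. and Palfrey, T. R. Quantal response equilibria for normal form games. *Games and Economic Behavior*, 10:6–38, 1995.

Regehr, M. T. and Ayoub, A. An elementary proof that Q-learning converges almost surely. arXiv:2108.02827, 2021.

Subramanian, S. G., Poupart, P., Taylor, M. E., and Hegde, N. Multi type mean field reinforcement learning. *AAMAS*, 2020.

Szepesvári, C. and Littman, M. L. A unified analysis of value-function-based reinforcement-learning algorithms. *Neural Computation*, 11:2017–2060, 1999.

Tsitsiklis, J. N. Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 16:185–202, 1994.

Yang, Y., Luo, R., Li, M., Zhou, M., Zhang, W., and Wang, J. Mean field multi-agent reinforcement learning. *ICML*, 2018. arXiv:1802.05438.
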